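# Least squares in semiparametric isotonic regression with several monotone covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares estimator of $\beta$ in the model $Y=X'\beta+H(W)+\varepsilon$ when $H$ is fitted over all coordinatewise nondecreasing functions of $J\ge2$ variables. We assume bounded covariates, an identifiable design whose density is smooth in $W$, and independent errors with a regular, exponentially tailed density.

If the true function has positive continuous partial derivatives, the estimator is asymptotically normal at the root-$n$ scale with the classical covariance, but around a displaced center. To first order, the displacement is an explicit integral times a factor of exact order $n^{-1/2}(\log n)^{3/4}$ for $J=2$ and $n^{-1/J}$ for $J\ge3$. Root-$n$ consistency therefore fails whenever this integral is nonzero, while it holds in every dimension if $E(X|W)$ is constant.

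If instead $X$ is scalar and $k$ of the covariates, $1\le k<J$, are absent from the true function but have a positive effect on $E(X|W)$, the error is larger. Its exact order is $n^{-1/3}(\log n)^{1/2}$ for $J=2$ and $n^{-1/(2J-k)}$ for $J\ge3$.

*Keywords:* Isotonic regression; Partially linear model; Asymptotic bias; Asymptotic normality; Up-right matching

## 1. Introduction

Let $(Y_i,X_i,W_i)$, $i\le n$, be independent copies of a triple satisfying

$$Y=X'\beta_0+H_0(W)+\varepsilon, \tag{1.1}$$

where $X\in\mathbb R^d$, $W\in[0,1]^J$, and $H_0$ is isotonic, that is, nondecreasing in each coordinate. The natural estimator needs no tuning parameter:

$$(\hat\beta_n,\hat H_n)\in\mathop{\rm argmin}_{\beta\in\mathbb R^d,\ H\text{ isotonic}}\ \sum_{i=1}^n\{Y_i-X_i'\beta-H(W_i)\}^2. \tag{1.2}$$

The question is whether it supports the usual inference on $\beta_0$. For $J=1$, Huang (2002) proved that $\sqrt n(\hat\beta_n-\beta_0)$ has a centered normal limit. Cheng (2009) proved consistency for all $J$ and pointed out that the limiting behavior was unknown. He conjectured that for $J\ge3$ either $\hat\beta_n$ is not asymptotically normal or the estimation of $H_0$ suffers from the curse of dimensionality. He then recovered normality by restricting $H$ to be additive, building on Mammen and Yu (2007). See Yu (2014) and Ren (2026) for later work on additive models.

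Much has since been learned about (1.1) without its linear term. Following the bivariate results of Chatterjee et al. (2018), Han et al. (2019) showed that least squares attains the minimax squared risk $n^{-1/J}$ up to logarithms. This confirms the curse of dimensionality for $H_0$. Han and Zhang (2020) obtained pointwise limits for a different, block-based estimator. These results do not determine the behavior of $\hat\beta_n$, since a regression coefficient can converge much faster than its nuisance function. To our knowledge, neither its exact rate nor its limit law has been found for any $J\ge2$.

Section 2 gives both. Write $\zeta(w)=E(X|W=w)$, $U=X-\zeta(W)$ and $\Sigma=E(UU')$, and let $p_W$ be the density of $W$. Under the regularity conditions stated there, which include positive partial derivatives for $H_0$, we prove that

$$\hat\beta_n-\beta_0=b_n+\Sigma^{-1}\frac1n\sum_{i=1}^nU_i\varepsilon_i+o_P(n^{-1/2}),\qquad \frac{b_n}{r_n}\to-\Sigma^{-1}B. \tag{1.3}$$

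Here $b_n$ is deterministic and

$$B=\frac1J\int p_W^{1-1/J}\Big(\prod_{j=1}^J\partial_jH_0\Big)^{1/J}\sum_{j=1}^J\frac{\partial_j\zeta}{\partial_jH_0}\,dw. \tag{1.4}$$

The sequence $r_n$ depends only on $J$ and the error law. It has order $n^{-1/2}(\log n)^{3/4}$ for $J=2$ and $n^{-1/J}$ for $J\ge3$.

Thus the failure that Cheng anticipated occurs whenever $B\ne0$, and it begins at $J=2$. It is entirely a failure of centering. We also show that a covariate which affects $X$ but is absent from $H_0$ can make the rate polynomially worse. Section 3 works out an example, Section 4 lists what remains open, and Appendix A contains the proofs.

## 2. Main results

### 2.1. Preliminary analysis

Throughout, $J\ge2$ is fixed and the following two conditions hold.

**S1.** $X$ is bounded. The pair $(X,W)$ has a density $p(x,w)$ with respect to $\nu(dx)\,dw$, for a finite measure $\nu$. Each $p(x,\cdot)$ is continuously differentiable on $[0,1]^J$, the functions $p$ and $\nabla_wp$ are bounded, and $\inf p_W>0$.

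**S2.** The error is independent of $(X,W)$, with mean zero and variance $\sigma^2$. Its density $\varphi$ is absolutely continuous and $\int(1+|e|)|\varphi'(e)|\,de<\infty$. Its distribution function $F$ satisfies $\min(F,1-F)\le C\varphi$.

Condition S1 allows categorical $X$ and implies that $p_W,\zeta\in C^1$. Condition S2 implies exponential tails. It covers normal, logistic and Laplace errors, and centered finite normal mixtures.

We identify a function with its vector of values at $W_1,\dots,W_n$. Let $\mathcal M\subset\mathbb R^n$ be the cone of isotonic vectors and $\Pi$ the Euclidean projection onto it. The amount by which isotonic regression overfits a signal $g$ is

$$G_n(g)=\tfrac12\|\varepsilon\|^2-\tfrac12\operatorname{dist}^2(g+\varepsilon,\mathcal M)=\max_{f\in\mathcal M}\big\{\langle\varepsilon,f-g\rangle-\tfrac12\|f-g\|^2\big\}. \tag{2.1}$$

Its size is set by a local problem. Let $(x_i)$ be a Poisson process of unit intensity on $\mathbb R^J$, with independent marks $\varepsilon_i$ of density $\varphi$. For an axis-parallel box $D$ and $R>0$, put

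$$\Gamma(D,R)=\sup\Big\{\sum_{x_i\in D}\varepsilon_iu(x_i):\ u\text{ Lipschitz on }D,\ |u|\le R,\ \partial_ju\ge-1\text{ a.e. for all }j\Big\},$$

$$\kappa(R)=\inf_D\frac{E\Gamma(D,R)}{|D|},\qquad r_n=n^{-1/J}\kappa\big(n^{1/(2J)}\big). \tag{2.2}$$

**Proposition 2.1.** *Assume S1 and S2.*

*(i) The function $\kappa$ is nondecreasing. If $J\ge3$, it has a finite positive limit as $R\to\infty$. If $J=2$, then $\kappa(R)\asymp(\log R)^{3/4}$, and $\kappa(R\log^aR)/\kappa(R)\to1$ for every $a>0$.*

*(ii) If $g\in C^1([0,1]^J)$ has positive partial derivatives, then*

$$\frac{EG_n(g)}{nr_n}\to\Phi(g):=\int p_W^{1-1/J}\Big(\prod_{j=1}^J\partial_jg\Big)^{1/J}dw. \tag{2.3}$$

The power $3/4$ comes from the up-right matching theorem of Shor (1986), Rhee and Talagrand (1988) and Leighton and Shor (1989). Our comparison of free and fixed boundary values follows the boundary functional method described by Yukich (1998). The geometric mean in (2.3) comes from the same scaling symmetry as in the theory of longest chains (Deuschel and Zeitouni, 1995; Calder et al., 2014).

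### 2.2. Asymptotic distribution

We add two conditions.

**S3.** $\Sigma$ is positive definite.

**S4.** $H_0\in C^1([0,1]^J)$, and $\partial_jH_0>0$ on $[0,1]^J$ for every $j$.

**Theorem 1.** *Under S1–S4, there are deterministic vectors $b_n$ for which (1.3) holds. In particular,*

$$\sqrt n(\hat\beta_n-\beta_0-b_n)\xrightarrow{d}N(0,\sigma^2\Sigma^{-1}),\qquad \frac{\hat\beta_n-\beta_0}{r_n}\xrightarrow{P}-\Sigma^{-1}B. \tag{2.4}$$

*If $\zeta$ is constant, one may take $b_n=0$.*

The covariance in (2.4) is the classical one for the partially linear model (Robinson, 1988). However, $\sqrt n\,r_n\to\infty$. Hence, when $B\ne0$, the estimator is not root-$n$ consistent, and any confidence region of diameter $O_P(n^{-1/2})$ that contains $\hat\beta_n$ has limiting coverage zero. By (1.4), $B\ne0$ whenever some coordinate of $\zeta$ is isotonic and nonconstant.

The bias has a simple informal explanation. At $\beta=\beta_0+b$, the isotonic step fits the signal $H_0-\zeta'b$. Up to a term free of $b$, half the profiled sum of squares is then roughly

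$$\tfrac n2\,b'\Sigma b-b'\sum_iU_i\varepsilon_i-nr_n\Phi(H_0-\zeta'b).$$

A steeper signal leaves more room to fit noise without violating monotonicity, so least squares moves $\beta$ to steepen it. For scalar $X$ with increasing $\zeta$, the bias is negative. This is opposite in sign to the bias caused by omitting $W$.

The normal limit needs a separate argument. For $J=1$, the level sets of the fit are short intervals, so averaging $X$ over them estimates $\zeta$. For $J\ge2$, consistency only confines each level set to a neighborhood of a level surface of $H_0$, along which $\zeta$ may vary. The next result shows that these averages still recover $\zeta$. We write $\mathbf X,\boldsymbol\zeta,\mathbf U$ for the matrices with rows $X_i',\zeta(W_i)',U_i'$, and use the Frobenius norm.

**Proposition 2.2.** *Assume S1, S2 and S4. Let $P_b$ be the matrix that averages over the level sets of the isotonic regression of $Y_i-X_i'(\beta_0+b)$ on $W_i$. Then*

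$$\sup_{|b|\le n^{-1/(4J)}}\ n^{-1}E\|P_b\mathbf X-\boldsymbol\zeta\|^2\to0.$$

The proof differentiates the invariance of $\Pi$ under increasing changes of one coordinate. This gives an identity in which two nonnegative terms have a vanishing sum. The use of an exact symmetry to compute a mean response resembles the tilt symmetry of random field models (Schulz et al., 1988).

**Remark 2.1.** For even $n$, let $\bar\beta_n$ be the average of the estimators computed from the two halves of the sample. Proposition 2.1 gives $r_{n/2}/r_n\to2^{1/J}$. Under S1–S4, the jackknife $(2^{1/J}\hat\beta_n-\bar\beta_n)/(2^{1/J}-1)$ therefore has the same linear term as in (1.3), with displacement $o(r_n)$. We do not claim that this displacement is $o(n^{-1/2})$.

### 2.3. Inactive covariates

Formula (1.4) suggests a larger error when $\partial_jH_0$ vanishes and $\partial_j\zeta$ does not. We study this case under the following replacement for S4.

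**S5.** $X$ is scalar, $H_0\in C^1([0,1]^J)$, and $1\le k\le J-1$. On $[0,1]^J$, we have $\partial_jH_0=0$ and $\partial_j\zeta>0$ for $j\le k$, and $\partial_jH_0>0$ for $j>k$.

**Theorem 2.** *Assume S1–S3 and S5, and put $t_n=r_n^{J/(2J-k)}$, so that*

$$t_n\asymp n^{-1/3}(\log n)^{1/2}\quad(J=2),\qquad t_n\asymp n^{-1/(2J-k)}\quad(J\ge3).$$

*For every $\eta>0$ there are constants $0<c_\eta<C_\eta<\infty$ such that*

$$\liminf_{n\to\infty}\Pr\big(c_\eta t_n\le\beta_0-\hat\beta_n\le C_\eta t_n\big)\ge1-\eta.$$

Thus a simpler regression function can produce a slower rate for the coefficient. With two covariates, one of them inactive, $\hat\beta_n$ converges more slowly than the cube-root rate of univariate isotonic regression.

## 3. Worked example

Let $W$ be uniform on $[0,1]^3$, let $X\in\{0,1\}$ satisfy $\Pr(X=1|W)=1/4+W_1/2$, and let $\varepsilon$ be standard normal. When all three covariates are fitted, $\Sigma=11/48$. For $H_0(w)=w_1+w_2+w_3$, formula (1.4) gives $B=1/6$. The theorems yield the following.

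| Model | $H_0(w)$ | Covariates in the fit | Behavior of $\hat\beta_n-\beta_0$ |
|---|---|---|---|
| M1 | $w_1+w_2+w_3$ | $W_1,W_2,W_3$ | $-\{\tfrac8{11}\kappa(\infty)+o_P(1)\}\,n^{-1/3}$ |
| M2 | $w_2+w_3$ | $W_1,W_2,W_3$ | negative, of exact order $n^{-1/5}$ in probability |
| M3 | $w_2+w_3$ | $W_2,W_3$ | asymptotically $N(0,4/n)$ |

In M3, $X$ is independent of the fitted covariates, so $b_n=0$. Models M2 and M3 describe the same data, and both are correctly specified. Adjusting for one unnecessary covariate changes the rate from $n^{-1/2}$ to $n^{-1/5}$.

## 4. Discussion

These results concern the joint least squares estimator at fixed regular laws. They are not minimax lower bounds. Under our smoothness conditions, methods such as differencing nearby observations (Yatchew, 1997) can have smaller bias.

We have not determined the order of $b_n$ when $B=0$ and $\zeta$ is nonconstant, or a limit for the normalized error in Theorem 2. We do not evaluate $\kappa(\infty)$ for $J\ge3$. For $J=2$, we do not prove that $\kappa(R)/(\log R)^{3/4}$ converges. The work of Cheng, Otto and Palmieri (2026) on a related isotropic problem may help with that question.

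## Appendix A. Proofs

Constants $c,C$ may depend on $J$ and the law of the data. An upper set is a set with isotonic indicator. For marked points in a box $D$, let

$$M_D=\sup_{A\text{ upper}}\Big|\sum_{x_i\in A\cap D}\varepsilon_i\Big|.$$

We use four elementary facts.

**(a)** An isotonic vector $(f_i)$ on a finite set has the Lipschitz isotonic extension $\max_i\{f_i-K\sum_j(x_{ij}-x_j)_+\}$ for large $K$. Taking a median with Lipschitz isotonic lower and upper bounds keeps the extension between those bounds.

**(b)** Adding independent points with centered marks cannot decrease the expected supremum of $\sum\varepsilon_iu(x_i)$ over a fixed class of functions. This is Jensen's inequality.

**(c)** If adding a point with mark $\varepsilon$ changes a statistic by at most $a|\varepsilon|$, and only when the point lies in $D$, then the variance of the statistic is at most $a^2\sigma^2$ times the expected number of points in $D$. This follows from the Efron–Stein inequality or its Poisson version (Last and Penrose, 2017, Chapter 18).

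**(d)** If $g$ and $g+u$ are isotonic on $D$, then

$$\Big|\sum_{x_i\in D}\varepsilon_iu(x_i)\Big|\le CM_D\Big(\sup_D|u|+\operatorname{osc}_Dg\Big). \tag{A.1}$$

To see this, fix $x_0\in D$ and integrate over the level sets of $g+u-g(x_0)$ and of $g-g(x_0)$.

Put $\lambda(R)=1$ if $J\ge3$ and $\lambda(R)=\log^{3/4}(R+2)$ if $J=2$.

**Lemma A.1.** *For a homogeneous marked Poisson process with $N\ge1$ expected points in $D$,*

$$(EM_D^2)^{1/2}\le CN^{1-1/J}\lambda(N).$$

*The same bound holds for the sample $(W_i,\varepsilon_i)$ whenever $n|D|\le N$. If $J=2$, the Poisson mean $\mu(N)=E\max_A\sum_{x_i\in A\cap D}\varepsilon_i$ satisfies $\mu(N)\asymp\sqrt N\lambda(N)$.*

*Proof.* By (c), it suffices to bound means. The sample version follows from the Poisson version by (b), since a Poisson variable with mean $n$ is at least $n$ with probability bounded away from zero. In the Poisson case we rescale $D$ to the unit cube.

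Let $J\ge3$. For an upper set $A$, let $A_l$ be the union of the dyadic cubes of side $2^{-l}$ contained in $A$, and $A^l$ the union of those meeting $A$. Each diagonal chain of cubes has at most one member in $A^l\setminus A_l$, so $|A^l\setminus A_l|\le J2^{-l}$. Counting lattice paths in each two-dimensional slice shows that there are at most $\exp(C2^{l(J-1)})$ possible triples $(A_{l-1},A_l,A^l)$. With $A_{-1}=\emptyset$,

$$\Big|\sum_A\varepsilon_i\Big|\le\sum_{l=0}^m\Big|\sum_{A_l\setminus A_{l-1}}\varepsilon_i\Big|+\sum_{A^m\setminus A_m}|\varepsilon_i|.$$

The marks have exponential tails. Bernstein's inequality for compound Poisson sums and a union bound therefore give

$$EM_D\le C\sum_{l=0}^m\big\{(N2^{l(J-2)})^{1/2}+2^{l(J-1)}\big\}+CN2^{-m}.$$

Choose $2^m\asymp N^{1/J}$.

For $J=2$ we use the up-right matching theorem cited in Section 2.1; see also Coffman and Shor (1991). By Hall's theorem it has the following form: for $m$ uniform points in the square with independent symmetric signs, the expected maximum over upper sets of the sum of signs has order $\sqrt m\log^{3/4}m$.

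Reflecting the square and taking complements gives $\mu(N)\le EM_D\le2\mu(N)$. By symmetrization, $EM_D$ is within a factor of two of its value for the marks $\pm|\varepsilon_i|$ with random signs. Jensen's inequality in the $|\varepsilon_i|$ gives the lower bound. Writing $|\varepsilon_i|=\int_0^\infty1\{|\varepsilon_i|>t\}\,dt$ and thinning gives the upper bound $C\sqrt N\lambda(N)\int_0^\infty\Pr(|\varepsilon|>t)^{1/2}dt$. □

Let $\Gamma^0(D,R)$ be defined like $\Gamma(D,R)$, with the additional restriction $u=0$ on $\partial D$.

**Lemma A.2.** *For every $R>0$, we have $\kappa(R)=\lim_{T\to\infty}T^{-J}E\Gamma([0,T]^J,R)$ and*

$$E\Gamma^0(D,R)\le|D|\kappa(R)\le E\Gamma(D,R).$$

*For $R\ge2$, we have $\kappa(R)\le C\lambda(R)$. If in addition all sides of $D$ are at least $K^2R$, with $K\ge2$, then*

$$E\Gamma(D,R)-E\Gamma^0(D,R)\le C|D|\lambda(R)/K.$$

*Proof.* Tile a large cube by translates of $D$. Restriction bounds its $\Gamma$ above by the sum over the tiles, and incomplete tiles contribute $O(T^{J-1})$ in mean. Gluing functions with zero boundary values bounds it below by the sum of $\Gamma^0$ over complete tiles. This proves the first two assertions.

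For a box with sides at least $R$, divide it into congruent boxes with sides between $R/2$ and $R$. Then (A.1) and Lemma A.1 give $E\Gamma(D,R)\le C|D|\lambda(R)$.

Finally let $\chi(x)=\min\{1,\operatorname{dist}(x,\partial D)/(KR)\}$. If $u$ is admissible for $\Gamma$, then $\chi u/(1+1/K)$ is admissible for $\Gamma^0$. The remainder $(1-\chi)u$ is bounded by $R$, has partial derivatives at least $-2$, and vanishes outside a fixed fraction $C/K$ of the small boxes. Hence

$$E\Gamma\le(1+1/K)E\Gamma^0+C|D|\lambda(R)/K.\qquad\square$$

**Proof of Proposition 2.1(i).** Monotonicity is clear, and $\kappa(R)\ge E\Gamma^0([0,1]^J,R)>0$. Lemma A.2 now settles $J\ge3$.

Let $J=2$, $s(x)=x_1+x_2$ and $\bar\mu(L)=\mu(L^2)/L$. We claim that

$$\Gamma(D,R)=\int\max_A\sum_{x_i\in D}\varepsilon_i\big(1_A-1_{\{s>t\}}\big)(x_i)\,dt, \tag{A.2}$$

where $A$ ranges over upper subsets of the point configuration with $\{s>t+R\}\subset A\subset\{s>t-R\}$. The inequality $\le$ follows from the level sets of $s+u$.

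For the converse, let $A_t$ be the largest maximizer. If $t<t'$, then $A_t\cup A_{t'}$ is admissible at $t$, $A_t\cap A_{t'}$ is admissible at $t'$, and the total weight of the pair is unchanged. Both sets are therefore optimal, so $A_{t'}\subset A_t$. The vector $f_i=\sup\{t:x_i\in A_t\}$ is isotonic and within $R$ of $s$. Together with (a), this proves (A.2).

For each $t$, place $R\times R$ squares corner to corner with their antidiagonals on the line $s=t$. Choose an upper set in each square that lies inside $D$, and use $\{s>t\}$ elsewhere. The result is almost surely admissible, and each square can contribute $\mu(R^2)$ in mean. For $D=[0,T]^2$, the number of these squares integrates over $t$ to $(1+o(1))T^2/R$.

In the other direction, take $D=[0,L]\times[0,T]$. Its intersection with the strip $|s-t|\le R$ lies in a box of area at most $(L+R)^2$, and is empty unless $-R\le t\le T+L+R$. Letting $T\to\infty$ in both constructions gives

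$$\bar\mu(R)\le\kappa(R)\le(1+R/L)\,\bar\mu(L+R). \tag{A.3}$$

Thus $\kappa(R)\asymp\log^{3/4}R$.

Now fix an integer $K\ge2$. For every upper set $A\subset[0,L]^2$, there is $z\in\{0,L/K,\dots,L-L/K\}$ such that $A$ misses $[0,z)^2$ and contains $(z+L/K,L]^2$. The rest of the square splits into two parts, each inside a box of area

$$(z+L/K)(L-z)\le(1+1/K)^2L^2/4.$$

For fixed $z$, add the weight of the upper corner square to the maxima over upper sets in the two parts. By (b) and (c), this sum has mean at most $2\mu((1+1/K)^2L^2/4)$ and variance at most $\sigma^2L^2$. Maximizing over the $K$ values of $z$ yields

$$\bar\mu(L)\le(1+1/K)\,\bar\mu\big((1+1/K)L/2\big)+\sigma\sqrt K. \tag{A.4}$$

Put $R'=R\log^aR$. By (A.3), $\kappa(R')\le(1+o(1))\bar\mu(R'+R'\log R)$. Apply (A.4) with $K=\lceil\sqrt{\log R}\rceil$ until the argument first falls below $R$. This takes $O(\log\log R)$ steps. By the first inequality in (A.3) and monotonicity,

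$$\kappa(R')\le(1+o(1))\kappa(R)+O(\log^{1/4}R\,\log\log R)=(1+o(1))\kappa(R).\qquad\square$$

We record a scaling consequence. Take Poisson intensity $\omega$ on a fixed box $D$, and impose $|u|\le\delta$ and $\partial_ju\ge-\theta_j$. Put $m=(\theta_1\cdots\theta_J/\omega)^{1/J}$. The substitution $x_j=\theta_jw_j/m$, $u\mapsto u/m$ gives the local problem with $R=\delta/m$. Since $\kappa\asymp\lambda$, Lemma A.2 shows that, with or without zero boundary values,

$$E\sup_u\sum\varepsilon_iu(x_i)=(1+o(1))\,\omega|D|\,m\,\kappa(\delta/m), \tag{A.5}$$

provided that $\delta/m\to\infty$ and $\min_j\theta_j/\delta\to\infty$.

For Lipschitz isotonic $g$, define

$$\Gamma_n(g,\delta)=\sup\Big\{\sum_{i\le n}\varepsilon_iu(W_i):\ u\text{ Lipschitz},\ |u|\le\delta,\ g+u\text{ isotonic}\Big\}.$$

Adding a point changes this by at most $\delta|\varepsilon|$. Both its standard deviation and the change in its mean under Poissonization are therefore $O(\delta\sqrt n)$. Also,

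$$G_n(g)\ge\Gamma_n(g,\delta)-n\delta^2/2. \tag{A.6}$$

The next lemma gives a converse. For a box $D$, let $D^+$ and $D^-$ be the boxes with half its side lengths that lie above and below $D$ in every coordinate and touch its top and bottom corners.

**Lemma A.3.** *Let $g$ be a fixed Lipschitz isotonic function. Let boxes $D$ tile $[\tau,1-\tau]^J$, where $n\tau\ge1$ and $n|D|\ge n^c$. Suppose the boxes $D^\pm$ lie in $[0,1]^J$ and have bounded overlap. Let $o_D$ be the oscillation of $g$ on $D^-\cup D\cup D^+$. Then, for $\delta\ge0$,*

$$EG_n(g)\le E\Gamma_n(g,\delta)+Cn\Big\{r_n^2\sum_D|D|^{1-2/J}+r_n\!\!\sum_{D:\,2o_D>\delta}\!\!o_D|D|^{1-1/J}+r_n\tau^{1-1/J}\log n\Big\}+o(1).$$

*Proof.* Extend $\Pi(g+\varepsilon)$ by (a) to a function $f$ with the same extreme values, and let $u=f-g$. Let $\bar u$ be $u$ clipped to $[-\delta,\delta]$, and put $\tilde u=u-\bar u$. Both

$$g+\bar u=\operatorname{med}(g-\delta,f,g+\delta)\quad\text{and}\quad g+\tilde u=\operatorname{med}(f-\delta,g,f+\delta)$$

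are isotonic. Hence

$$G_n(g)\le\Gamma_n(g,\delta)+\langle\varepsilon,\tilde u\rangle-\tfrac12\|u\|^2.$$

We may assume that every $D^\pm$ contains at least $cn|D|$ observations. The exceptional design event has superpolynomially small probability, and $G_n\le\|\varepsilon\|^2/2$.

Let $z_D=\sup_D|u|$. If $z_D\le2o_D$, the contribution of $D$ to $\langle\varepsilon,\tilde u\rangle$ is at most $Co_DM_D$ by (A.1). It is zero unless $2o_D>\delta$.

If $z_D>2o_D$, monotonicity of $f$ forces $|u|\ge z_D/2$ throughout $D^+$ or throughout $D^-$. By bounded overlap, we can assign to $D$ a share $cn|D|z_D^2$ of $\|u\|^2/2$. Its net contribution is then at most

$$CM_Dz_D-cn|D|z_D^2\le CM_D^2/(n|D|).$$

The remaining shell consists of $2J$ boxes of volume at most $\tau$. On these, use (A.1) and $|u|\le C+\max_i|\varepsilon_i|$, a bound whose $L^2$ norm is $O(\log n)$. Taking expectations and applying Lemma A.1 completes the proof. □

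**Proof of Proposition 2.1(ii).** Let $\delta_\pm=n^{-1/(2J)}(\log n)^{\pm1}$. Poissonize the sample and divide the unit cube into a fixed number of congruent cubes $D$.

For an upper bound on $E\Gamma_n(g,\delta_\pm)$, restrict $u$ to each $D$, and apply (b) and (A.5) with $\omega=n\sup_Dp_W$ and $\theta_j=\sup_D\partial_jg$. For a lower bound, use the corresponding infima and glue functions with zero boundary values. In both cases $\kappa(\delta_\pm/m)\sim\kappa(n^{1/(2J)})$, by part (i). Letting first $n\to\infty$ and then the mesh tend to zero gives

$$E\Gamma_n(g,\delta_\pm)/(nr_n)\to\Phi(g).$$

Since $\delta_-^2=o(r_n)$, (A.6) gives the lower bound in (2.3). For the upper bound, apply Lemma A.3 with $\delta=\delta_+$ and cubes of side $\tau\asymp\delta_+$, small enough that $2o_D\le\delta_+$. The expression in braces is at most $Cr_n^2\delta_+^{-2}+Cr_n\delta_+^{1-1/J}\log n=o(r_n)$. □

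**Lemma A.4.** *Under S1, S2 and S5, $EG_n(H_0)\le Cnt_n^2$. Moreover, there is $c>0$ such that, for every fixed $K\ge1$,*

$$\Pr\{G_n(H_0+Kt_n\zeta)\ge cK^{k/J}nt_n^2\}\to1.$$

*Proof.* Write $t=t_n$, so that $r_n=t^{2-k/J}$. Choose a power of two $\tau\asymp t/\log^3n$. Divide $[\tau,1-\tau]$ into the intervals $[2^{-i-1},2^{-i}]$, $i\ge1$, that it contains, and their reflections about $1/2$. Let $I$ range over the resulting product boxes. Their concentric doubles lie in the unit cube and have bounded overlap. Also $\sum_I|I|^a\le C_a$ for every $a>0$.

Split each of the last $J-k$ sides of $I$ into $m_I=\lceil|I|^{1/(2J)}/t\rceil$ equal parts. Since $|I|^{1/(2J)}\ge\sqrt\tau\ge t$, we have $m_I\asymp|I|^{1/(2J)}/t$. The resulting boxes satisfy $o_D\le C/m_I$ and $|D|=|I|m_I^{-(J-k)}$. Because $nt^{2J-k}\ge c$, we also have $n|D|\ge ct^{-J}\tau^{(J+k)/2}$, which exceeds a positive power of $n$.

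Lemma A.3 therefore applies with $\delta=0$. Its sums over $D\subset I$ satisfy

$$r_n^2\sum_{D\subset I}|D|^{1-2/J}\le Ct^2|I|^{1-2/J+(J-k)/J^2},\qquad r_n\sum_{D\subset I}o_D|D|^{1-1/J}\le Ct^2|I|^{1-1/J-k/(2J^2)}.$$

Both exponents of $|I|$ are positive. The shell term is $O(t^2)$ because $k\le J-1$. This proves the first claim.

For large $n$, the function $g=H_0+Kt\zeta$ has $\partial_jg\ge cKt$ for $j\le k$ and $\partial_jg\ge c$ for $j>k$. Apply (A.5) on the unit cube with these slopes, $\omega=n\inf p_W$ and $\delta=t/\log n$. Here $\delta/m$ equals $1/t$ up to logarithmic factors, so $\kappa(\delta/m)\ge c\kappa(n^{1/(2J)})$. Thus, for large $n$,

$$E\Gamma_n(g,\delta)\ge cK^{k/J}nt^2,$$

with $c$ independent of $K$. Both $\delta\sqrt n$ and $n\delta^2$ are $o(nt^2)$. Chebyshev's inequality and (A.6) finish the proof. □

We now turn to the effect of one observation. Put $\gamma_n=n^{-1/(4J)}$, take any deterministic sequence $b$ with $|b|\le\gamma_n$, and write

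$$y_i=H_0(W_i)-X_i'b+\varepsilon_i.$$

A limit proved for every such sequence is uniform in $|b|\le\gamma_n$.

The projection inequality gives $\|\Pi(H_0+\varepsilon)-H_0\|^2\le2G_n(H_0)$. Since $\Pi$ is a contraction, Proposition 2.1 under S4, or Lemma A.4 under S5, gives

$$E\|\Pi y-H_0\|^2\le Cn\gamma_n^2. \tag{A.7}$$

The map $\Pi$ is piecewise linear. Almost everywhere, its Jacobian is the orthogonal projection onto the span of a face of $\mathcal M$, and this projection is the level-set averaging matrix $P=P_b$ (compare Meyer and Woodroofe, 2000; Chen et al., 2020). The responses have a joint density given the covariates, so Fubini's theorem permits the integrations of this Jacobian along lines used below.

The pair $(W_i,y_i)$ has density

$$q(w,z)=\int p(x,w)\,\varphi(z-H_0(w)+x'b)\,\nu(dx).$$

Let $q_0(w,z)=p_W(w)\varphi(z-H_0(w))$. By S1 and S2,

$$\sup_w\int(1+|z|)(q+|\nabla q|)\,dz\le C,\qquad \iint(1+|z|)\big(|q-q_0|+|\nabla q-\nabla q_0|\big)\to0. \tag{A.8}$$

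The second statement uses continuity of translations in weighted $L^1$.

Let $\tilde f$ be the fit from observations $2,\dots,n$, and let $\hat f(w,z)$ be the full fit when $(W_1,y_1)$ is replaced by $(w,z)$. Let $z^0(w)$ be the largest $\tilde f_i$ with $W_i\le w$ coordinatewise, or $\min_i\tilde f_i$ if there is no such $i$. The vector $(z^0(w),\tilde f)$ is isotonic, so

$$\hat f(w,z^0(w))=(z^0(w),\tilde f). \tag{A.9}$$

Define

$$\rho(w)=|z^0(w)-H_0(w)|+\sup_z\frac{|\hat f_1(w,z)-H_0(w)|}{1+|z|}.$$

**Lemma A.5.** *Assume S1, S2, and either S4 or S5. Then $\int E\rho(w)^2dw\to0$ and $E\|P\mathbf U\|^2=o(n)$. Moreover,*

$$n^{-1}\mathbf X'(I-P)\mathbf X=\Sigma+n^{-1}\boldsymbol\zeta'(I-P)\boldsymbol\zeta+o_{L^1}(1). \tag{A.10}$$

*Proof.* Let $\ell=\gamma_n^{1/J}$ and $w\in[\ell,1-\ell]^J$. Except on a design event of probability at most $2e^{-cn\gamma_n}$, each of the cubes $w\pm(0,\ell]^J$ contains at least $cn\gamma_n$ observations. Compare $\hat f_1(w,z)$ with the average fitted values in these cubes. By (A.9) and contraction,

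$$|\hat f_1(w,z)-H_0(w)|\le C\ell+C\,\frac{\|\tilde f-H_0\|+|z-z^0(w)|}{\sqrt{n\gamma_n}}.$$

Use this first at $z=z^0(w)$ and then at general $z$. By (A.7), the contribution to $E\rho(w)^2$ is $O(\ell^2+\gamma_n)$. For other $w$, and on the exceptional event, use $\rho\le C(1+\max_{i\ge2}|\varepsilon_i|)$. The integrated contribution is $O(\ell\log^2n)$. This proves the first claim.

Integration by parts and (A.8) give

$$n^{-1}E\operatorname{tr}P=E\iint q\,\partial_z\hat f_1=-E\iint(\partial_zq)(\hat f_1-H_0)\le C\int E\rho\to0.$$

Put $\tilde U_i=X_i-E(X_i|W_i,y_i)$. Given all the pairs $(W_i,y_i)$, these vectors are independent, bounded and centered, and $P$ is fixed. Hence $E\|P\tilde{\mathbf U}\|^2\le CE\operatorname{tr}P=o(n)$.

Bayes' formula and $\int|\varphi'|<\infty$ give $E|\tilde U_i-U_i|\le C|b|$. By boundedness, $E\|P\mathbf U\|^2=o(n)$. To obtain (A.10), expand $\mathbf X=\mathbf U+\boldsymbol\zeta$ and apply the law of large numbers to $\mathbf U'\mathbf U$ and $\mathbf U'\boldsymbol\zeta$. □

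**Proof of Proposition 2.2.** For bounded functions $h,h^*$ of $(w,z)$, evaluated at the pairs $(W_i,y_i)$, define

$$\mathcal E_n(h,h^*)=n^{-1}E\langle h,Ph^*\rangle.$$

This form is symmetric, and $0\le\mathcal E_n(h,h)\le\iint h^2q$.

Put $\psi(e)=1\{e>0\}-F(e)$. By S2, $|\psi|\le C\varphi$ and $\int\psi=E\varepsilon=0$. For every bounded function $a$,

$$E\int_0^\varepsilon a(e)\,de=\int\psi a. \tag{A.11}$$

Fix $j$ and $v\in C_c^\infty(0,1)$. With the convention $0/0=0$, define the bounded functions

$$\xi(w)=v(w_j)\partial_jH_0(w),\qquad \alpha(w,z)=\frac{\partial_j\{v(w_j)p_W(w)\}}{p_W(w)}\cdot\frac{\psi}{\varphi}\big(z-H_0(w)\big).$$

We shall prove that, for every bounded measurable $h$,

$$\mathcal E_n(h,\xi+\alpha)\to\iint h\,\xi\,q_0. \tag{A.12}$$

By the bounds on $\mathcal E_n$, (A.8) and approximation in $L^2(q_0)$, we may assume that $h$ is smooth with compact support.

*Step 1: invariance.* Consider the statistic

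$$T=\sum_ih(W_i,y_i)\{(\Pi y)_i-H_0(W_i)\}.$$

Replace each coordinate $W_{ij}$ by $W_{ij}+tv(W_{ij})$, keeping the responses fixed. For small $|t|$, this preserves the order and hence $\Pi y$. The derivative at $t=0$ of the resulting expectation of $T$ is therefore

$$E\sum_iv(W_{ij})\,\partial_jh(W_i,y_i)\{(\Pi y)_i-H_0(W_i)\}-n\iint h\xi q.$$

The first term is $o(n)$, by (A.7).

We can also compute this derivative from the density of the transformed observations. That density is differentiable at $t=0$ in $L^1((1+|z|)\,dw\,dz)$, with derivative $\dot q=-\partial_j(vq)$. This holds for smooth $q$ by change of variables, and extends by approximation because $q$ and $\nabla q$ belong to that space. Since $|T|\le Cn\prod_i(1+|y_i|)$, we may differentiate the product density. By symmetry among the observations,

$$\iint\dot q(w,z)\,E(T|W_1=w,y_1=z)=-\iint h\xi q_0+o(1). \tag{A.13}$$

*Step 2: one observation.* Let $\tilde T$ be $T$ computed without observation 1. Move the first response from $z^0(w)$ to $z$. By (A.9),

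$$T-\tilde T=h(w,z)\{\hat f_1(w,z)-H_0(w)\}+\int_{z^0(w)}^z\big\{(Ph)_1-P_{11}h(w,z')\big\}\,dz',$$

where the integrand is evaluated with first observation $(w,z')$.

Since $P_{11}=\partial_z\hat f_1\ge0$, the first term and the term containing $P_{11}$ are both $O((1+|z|)\rho(w))$. Since $|(Ph)_1|\le\sup|h|$, changing the lower limit to $H_0(w)$ costs $O(\rho(w))$. Thus, with the bounded function $\bar h(w,z)=E\{(Ph)_1|W_1=w,y_1=z\}$,

$$E(T|W_1=w,y_1=z)=E\tilde T+\int_{H_0(w)}^z\bar h(w,z')\,dz'+O\big((1+|z|)E\rho(w)\big).$$

Insert this into (A.13). The constant disappears because $\iint\dot q=0$. The remainder vanishes by (A.8) and Lemma A.5. Again by (A.8), we may replace $\dot q$ by

$$-\partial_j(vq_0)=-\partial_j(vp_W)\,\varphi(z-H_0)+p_W\,\xi\,\varphi'(z-H_0).$$

Apply (A.11) to the first term and integrate the second by parts. The left side of (A.13) becomes

$$-\iint\bar h\,(\alpha+\xi)\,q_0+o(1)=-\mathcal E_n(h,\xi+\alpha)+o(1).$$

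This proves (A.12).

*Step 3: positivity.* Choose $h=\xi-\alpha$. Since $\int\psi=0$, we have $\iint\alpha\xi q_0=0$. Symmetry of $\mathcal E_n$ then gives $\mathcal E_n(\xi,\xi)-\mathcal E_n(\alpha,\alpha)\to\int\xi^2p_W$. As $P$ is an orthogonal projection, this says that

$$n^{-1}E\|(I-P)\xi\|^2+n^{-1}E\|P\alpha\|^2\to0. \tag{A.14}$$

Let $\mathcal A$ be the class of bounded measurable functions $a(w)$ with $E\|(I-P)a\|^2=o(n)$. The norm $\|(I-P)a\|$ is the distance from $a$ to the vectors that are constant on the fitted level sets. Hence $\mathcal A$ contains the constants, is closed under Lipschitz functions of finitely many of its members, and is closed under bounded pointwise limits.

By (A.14), $v(w_j)\partial_jH_0\in\mathcal A$. For $v\ge0$, S4 gives

$$\min\{1,Kv(w_j)\partial_jH_0(w)\}\to1\{v(w_j)>0\}\quad\text{as }K\to\infty.$$

Thus $\mathcal A$ contains the indicators of open boxes. By the monotone class theorem it contains all bounded measurable functions. In particular $E\|(I-P)\boldsymbol\zeta\|^2=o(n)$, and Lemma A.5 completes the proof. □

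**Proof of Theorem 1.** Let

$$Q_n(b)=\tfrac12\|y-\Pi y\|^2,\qquad Z_n(b)=\mathbf X'(y-\Pi y),\qquad y=H_0-\mathbf Xb+\varepsilon.$$

The function $Q_n$ is convex, has gradient $-Z_n$, and is minimized at $\hat\beta_n-\beta_0$.

*The mean score.* At $b=0$ the residual depends only on the $W_i$ and $\varepsilon_i$. Hence, for each coordinate $l$,

$$EZ_{n,l}(0)=E\langle\zeta_l,y-\Pi y\rangle=-\frac{d}{dt}EG_n(H_0+t\zeta_l)\Big|_{t=0}.$$

The functions $t\mapsto EG_n(H_0+t\zeta_l)/(nr_n)$ are concave by (2.1). By Proposition 2.1, they converge near zero to the differentiable function $\Phi(H_0+t\zeta_l)$. Their derivatives at zero therefore converge, and

$$EZ_n(0)/(nr_n)\to-B. \tag{A.15}$$

The Jacobian of $Z_n$ is $-\mathbf X'(I-P_b)\mathbf X$. Integrating along a segment and using Proposition 2.2 gives, uniformly for $|b|,|b^*|\le\gamma_n$,

$$EZ_n(b)-EZ_n(b^*)=-n\{\Sigma+o(1)\}(b-b^*). \tag{A.16}$$

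Since $r_n=o(\gamma_n)$, it follows that $b'EZ_n(b)<0$ on the sphere $|b|=\gamma_n$ for large $n$. A minimizer $b_n$ of $EQ_n$ over the ball is therefore interior, and $EZ_n(b_n)=0$. By (A.15) and (A.16), $b_n/r_n\to-\Sigma^{-1}B$. If $\zeta$ is constant, then $EZ_n(0)=0$ because the residuals sum to zero, so $b_n=0$.

*The fluctuation.* Let $V=Z_n(b)-\sum_iU_i\varepsilon_i$, and let $\tilde V$ be the same statistic without observation 1. Put $\Delta(z)=\zeta(W_1)-\sum_iP_{1i}X_i$, evaluated with $y_1$ replaced by $z$. This function is bounded. With $m=H_0(W_1)-X_1'b$, (A.9) gives

$$V-\tilde V=\int_{z^0(W_1)}^{m+\varepsilon_1}\{U_1+\Delta(z)\}\,dz-U_1\varepsilon_1=\int_0^{\varepsilon_1}\Delta(m+e)\,de+O\big(\rho(W_1)+|b|\big).$$

The remainder tends to zero in $L^2$, by Lemma A.5. The function $\Delta(m+\cdot)$ is independent of $\varepsilon_1$, so Proposition 2.2 gives

$$E\Big|\int_0^{\varepsilon_1}\Delta(m+e)\,de\Big|\le E\int|\psi(e)|\,|\Delta(m+e)|\,de\le CE|\Delta(y_1)|\to0.$$

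The integral is bounded by $C|\varepsilon_1|$, so it also tends to zero in $L^2$. The Efron–Stein inequality now yields

$$\sup_{|b|\le\gamma_n}E\Big|Z_n(b)-EZ_n(b)-\sum_iU_i\varepsilon_i\Big|^2=o(n). \tag{A.17}$$

Integrating the score, (A.16) and (A.17) give, for each fixed $a\in\mathbb R^d$,

$$Q_n(b_n+a/\sqrt n)-Q_n(b_n)=\tfrac12a'\Sigma a-a'n^{-1/2}\sum_iU_i\varepsilon_i+o_P(1).$$

If random convex functions are pointwise within $o_P(1)$ of a fixed positive definite quadratic plus a tight linear term, their minimizers are within $o_P(1)$ of the minimizer of that approximation (Hjort and Pollard, 1993). This proves (1.3). The central limit theorem and $\sqrt n\,r_n\to\infty$ give (2.4). □

**Proof of Theorem 2.** Now $Z_n$ is scalar, nonincreasing and $Cn$-Lipschitz, and it vanishes at $\hat b=\hat\beta_n-\beta_0$. Let $y=H_0+\varepsilon$. Concavity of $G_n$ gives

$$-\langle\zeta,y-\Pi y\rangle\ge\frac{G_n(H_0+Kt_n\zeta)-G_n(H_0)}{Kt_n}.$$

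Since $G_n(H_0)\ge0$, Lemma A.4 and Markov's inequality allow us to choose $K$ so that the right side is at least $nt_n/K$ with limiting probability at least $1-\eta/2$.

Conditioning on the $W_i$ and $\varepsilon_i$, and using $\|y-\Pi y\|\le\|\varepsilon\|$, shows that

$$\mathbf U'(y-\Pi y)=O_P(\sqrt n)=o_P(nt_n).$$

Hence $Z_n(0)\le-nt_n/(2K)$ with limiting probability at least $1-\eta/2$. On this event the Lipschitz bound forces $\hat b\le-c_\eta t_n$.

For the other direction, Lemma A.4 gives

$$|Z_n(0)|\le|\mathbf X'\varepsilon|+\|\mathbf X\|\{2G_n(H_0)\}^{1/2}=O_P(nt_n).$$

For fixed $L$, we have $Lt_n\le\gamma_n$ eventually. Integrate (A.10) over $b\in[-Lt_n,0]$ and discard its nonnegative second term. This gives

$$Z_n(-Lt_n)\ge Z_n(0)+Lnt_n\{\Sigma-o_P(1)\}.$$

For large $L$, the right side is positive with limiting probability at least $1-\eta/2$. On this event $\hat b>-Lt_n$. Take $C_\eta=L$. □
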